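# The Price of Uniformity in Ridgeless Precision Matrix Estimation: Null Spaces, Extremes, and Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridgeless precision matrix estimator runs $p$ regressions on the same $n$ observations and is judged by its worst row. We ask how much worse that row is than a typical one near the interpolation threshold. At $p=n+k$ with $k$ fixed, a typical row has error of order $\sqrt n$, while the worst has error of order $n^{1/2+1/k}$ with a Fréchet limit. The gap closes along an explicit curve in a window of width $\log n$. The effect is one-sided: at $p=n$ the worst coefficient error is only of order $\sqrt{n\log n}$. These results allow sub-Gaussian data, including discrete data, and factors of any strength. They follow from a coupling of the null space of the data with a conditionally Gaussian subspace, accurate beyond every power of $n$. The coupling also gives limit laws for the smallest and largest coordinates of the normal vector of a random hyperplane, sharpening bounds of Nguyen and Vu.

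**Keywords:** Interpolation, Nodewise Regression, Extreme Values, Universality, Delocalization

## 1. Introduction

Caner, Capponi, Daniele and Stojnic (2025), henceforth CCDS, estimate a dense precision matrix by regressing each outcome on all the others. Their error bounds hold simultaneously for the $p$ regressions. For their ridgeless regression estimator (RRE), simulations show a double descent, and they point out that upper bounds cannot prove one.

Their loss raises a question that does not arise for a single regression: *what does the maximum over rows cost at the interpolation threshold?* Any two of the $p$ designs share all but one column, so one might expect the regressions to fail together. Just below the threshold this is nearly so. Just above it, their extremes behave like those of $p$ independent heavy-tailed variables.

We prove three sets of results. First, the null space of the data is essentially spanned by $p-n$ Gaussian vectors whose covariance is close to the precision matrix. Second, we obtain the exact order of the worst-row error for $1\le p-n=o(n)$, with sharp asymptotics throughout the transition. Third, we obtain the limit law on the other side of the threshold. No signal-to-noise condition is used.

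**Previous Literature:** Belkin et al. (2020), Hastie et al. (2022) and Bunea et al. (2022) study the risk of one ridgeless regression. Zhu and Lu (2026) study its large deviations.

The closest mathematical work concerns the unit null vector $v$ of an $n\times(n+1)$ matrix with iid sub-Gaussian entries. Nguyen and Vu (2018) prove that $\min_j|v_j|\ge n^{-3/2}\log^{-O(1)}n$ and $\max_j|v_j|\asymp\sqrt{\log n/n}$ with high probability. They also prove that $n^c$ given coordinates are asymptotically normal. Lytova and Tikhomirov (2020) give sharp lower bounds for the small order statistics, excluding the $C\log n$ smallest. The worst regression is determined by exactly these excluded coordinates.

Häggblom (2026) obtains Poisson limits for least singular values over independent matrices. Yang et al. (2026) study extreme least singular values of submatrices whose entries have a bounded density. Bao et al. (2026) prove a Gumbel law for edge eigenvectors of Wigner matrices.

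Our proof borrows several ideas. Reduction to a small, nearly Gaussian matrix by projection is due to Tao and Vu (2010). The exclusion of arithmetic structure adapts Rudelson and Vershynin (2009), in the randomized form of Livshyts et al. (2021). Sah et al. (2025) combine such arguments with Gaussian replacement at very small scales. What we add is a coupling of the whole null space, for arbitrary covariance, that resolves all $p$ coordinates at once.

Sections 2 and 3 give the model and estimator, Section 4 the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Assumptions

The $n\times p$ data matrix $Y$ has rows $y_t'$ and columns $Y_j$. Deleting column $j$ gives $Y_{-j}$. Our first assumption describes the sampling scheme.

**Assumption 1.** *We have $y_t=\Gamma x_t$, where $\Gamma$ is a nonrandom $p\times N$ matrix of rank $p$ and $N=p+K$. The vectors $x_t=(z_{1t},\dots,z_{pt},f_t')'$ are iid with mean zero and covariance $I_N$. The scalars $z_{1t},\dots,z_{pt}$ and the $K$-vector $f_t$ are mutually independent, and $Ee^{b'x_t}\le e^{\kappa^2\|b\|^2/2}$ for all $b$. Both $K\ge0$ and $\kappa$ are fixed.*

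Put $\Sigma=\Gamma\Gamma'$ and $\Theta=\Sigma^{-1}$. The second assumption fixes the scale.

**Assumption 2.** *$\lambda_{\min}(\Sigma)$ is bounded away from zero and $\max_j\Sigma_{jj}$ is bounded.*

For fixed $K$, the factor model of CCDS satisfies both, with $\Gamma=[\Sigma_U^{1/2},A\Sigma_f^{1/2}]$. Here $A$ holds the loadings, and $\Sigma_U$ and $\Sigma_f$ are the error and factor covariances. We also allow nondiagonal $\Sigma_U$.

Write $\tau_j^2=1/\Theta_{jj}$ and $\alpha_j^*=-\tau_j^2\Theta_{-j,j}$. Since $\Theta_{SS}\succeq(\Sigma_{SS})^{-1}$ for every index set $S$, Assumption 2 gives
$$\|\Theta\|\le C,\quad \lambda_{\min}(\Theta_{SS})\ge c/|S|,\quad \tau_j\asymp1,\quad \operatorname{tr}\Theta\asymp p,\quad\|\alpha_j^*\|\le C. \tag{1}$$

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $B^+$ is the pseudoinverse. Limits are taken as $n\to\infty$, and wpa1 means with probability approaching one. We write $X\asymp_P a$ when $X/a$ and $a/X$ are both $O_P(1)$. Positive constants $c,C$ may change between occurrences. The distribution function of $\sqrt{\chi_k^2}$ is $F_k$, and $c_k$ is $(2\pi)^{-k/2}$ times the volume of the unit ball of $\mathbb R^k$. Throughout, $\epsilon=n^{-1/21}$.

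## 3. The Ridgeless Estimator

**Definition 1** (CCDS). *Let $\hat\alpha_j=Y_{-j}^+Y_j$. Row $j$ of $\hat\Theta$ has diagonal entry $1/\hat\tau_j^2$ and off-diagonal part $-\hat\alpha_j'/\hat\tau_j^2$, where*
$$\hat\tau_j^2=Y_j'(Y_j-Y_{-j}\hat\alpha_j)/n\quad(p\le n),\qquad \hat\tau_j^2=Y_j'Y_j/n\quad(p>n).$$

CCDS do not treat $p=n+1$. The regressions already interpolate there, so we use their interpolating normalization. With $\Theta_j$ denoting row $j$, their two losses are
$$L_\alpha=\max_j\|\hat\alpha_j-\alpha_j^*\|,\qquad L_\Theta=\max_j\|\hat\Theta_j-\Theta_j\|.$$
We define the **price of uniformity** $\Pi$ as the maximum over $j$ of $\|\hat\alpha_j-\alpha_j^*\|/\tau_j$, divided by its median over $j$.

**Lemma 1.** *Let $Q$ be the orthogonal projection onto $\ker Y$.*

*(i) If $Q_{jj}>0$, then $1+\|\hat\alpha_j\|^2=1/Q_{jj}$.*

*(ii) If $Y$ has rank $p$, then $\hat\Theta=n(Y'Y)^{-1}$.*

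By these elementary identities, the worst row at $p=n+1$ corresponds to the smallest coordinate of the null vector. That coordinate is about $n$ times smaller than a typical one, which is below the resolution of Berry–Esseen bounds.

## 4. Uniform Errors near the Interpolation Threshold

### 4.1 Gaussian Representation of the Null Space

**Theorem 1.** *Let Assumption 1 hold and let $1\le k=p-n<n^{1/10}$. On an extension of the probability space there are a random positive semidefinite matrix $\Omega$ and random $p\times k$ matrices $G,\Delta$ such that:*

*(i) $|\Omega_{ij}-\Theta_{ij}|\le\epsilon\sqrt{\Theta_{ii}\Theta_{jj}}$ for all $i,j$;*

*(ii) given $\Omega$, the columns of $G$ are iid $N(0,\Omega)$;*

*(iii) with probability $1-O(n^{-1/20})$, the columns of $G+\Delta$ form a basis of $\ker Y$, and $\|\Sigma^{1/2}\Delta\|\le\exp(-n^{1/10}/2)$.*

Remarks. 1. **Gaussian data.** For Gaussian rows, rotation invariance gives the classical version with $\Omega=\Theta$ and $\Delta=0$.

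2. **Two kinds of error.** The polynomially small error sits in the covariance, where it barely affects the probability that a coordinate is near zero. The additive error, which could affect that probability, is smaller than every power of $n$.

**Corollary 1.** *Let $p=n+1$, and let $Y$ have independent, centered, unit-variance, uniformly sub-Gaussian entries. Let $v$ be a unit vector in $\ker Y$.*

*(i) For $x>0$, the number of $j$ with $|v_j|\le xp^{-3/2}$ is asymptotically Poisson with mean $x\sqrt{2/\pi}$. In particular,*
$$P\big(p^{3/2}\min_j|v_j|>x\big)\to e^{-x\sqrt{2/\pi}}.$$

*(ii) For real $x$,*
$$P\big(p\max_jv_j^2\le2\log p-\log\log p-\log\pi+x\big)\to\exp(-e^{-x/2}).$$

### 4.2 The Interpolating Regime

**Theorem 2.** *Let Assumptions 1–2 hold and let $k=p-n\ge1$. Let $(L,\gamma_j)$ be either $(L_\alpha,\tau_j)$ or $(L_\Theta,\tau_j/\Sigma_{jj})$.*

*(i) If $k=o(n)$, then $L\asymp_P p^{1/k}\sqrt{n/k}$.*

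*(ii) If $k$ is fixed, then for $x>0$,*
$$P\Big(L\le x\sqrt{\operatorname{tr}\Theta}\,\Big(c_k\sum_j\gamma_j^k\Big)^{1/k}\Big)\to\exp(-x^{-k}).$$

*(iii) If $k\to\infty$ and $k\le n^{1/50}$, then $L=(1+o_P(1))\,a_n\sqrt{\operatorname{tr}\Theta}$, where $a_n$ solves $\sum_jF_k(\gamma_j/a_n)=1/2$.*

The next corollary answers the question posed in the introduction.

**Corollary 2.** *Let Assumptions 1–2 hold and let $1\le k=p-n\le n^{1/50}$. Then $\Pi\asymp_Pp^{1/k}$. If $k\to\infty$, then $\Pi/\Pi_n\to1$ in probability, where $\Pi_n>1$ solves*
$$\log\Pi_n-\tfrac12\big(1-\Pi_n^{-2}\big)=\frac{\log p}{p-n}. \tag{2}$$
*In this range, $\Pi\to1$ in probability if and only if $(p-n)/\log p\to\infty$.*

Remarks. 1. **Universality.** The curve (2) involves neither $\Sigma$ nor the distribution of the data.

2. **Signal does not lower the peak.** In the CCDS model, $\Sigma_U=\operatorname{diag}(\sigma_j^2)$, and $\Sigma_U^{-1}-\Theta$ is positive semidefinite with rank at most $K$ and bounded norm. For fixed $k$, it follows that $\operatorname{tr}\Theta=\sum_j\sigma_j^{-2}+O(1)$ and $\sum_j\tau_j^k=\sum_j\sigma_j^k+O(1)$. The asymptotic law of $L_\alpha$ is therefore the same with pervasive factors as with none.

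### 4.3 The Least Squares Regime

Fix $r\ge0$ and let $Z$ be a $(k+r)\times k$ standard Gaussian matrix. As $k\to\infty$, $k\lambda_{\min}(Z'Z)$ converges in law to a variable $\mu^{(r)}$ with values in $(0,\infty)$ (Ramírez and Rider, 2009). For $r=0$, $P(\mu^{(0)}>x)=e^{-x/2-\sqrt x}$ (Edelman, 1988).

**Theorem 3.** *Let Assumptions 1–2 hold and let $p=n-r$ with $r\ge0$ fixed. Let $\ell_n\asymp\log p$ solve $\sum_je^{-\ell_n\tau_j^2/2}=1$. Then*
$$\frac{L_\Theta}{n\sqrt{\ell_n\operatorname{tr}\Theta}}\ \xrightarrow{d}\ \frac1{\mu^{(r)}},\qquad L_\alpha\asymp_P\sqrt{n\log n}.$$

### 4.4 Double Descent

Theorems 2 and 3 give the following exact orders in probability.

| $p$ | $n-r$, $r\ge0$ fixed | $n+1$ | $n+2$ | $n+3$ | $n+k$, $\log n\le k=o(n)$ |
|---|---|---|---|---|---|
| $L_\alpha$ | $\sqrt{n\log n}$ | $n^{3/2}$ | $n$ | $n^{5/6}$ | $\sqrt{n/k}$ |
| $L_\Theta$ | $n^{3/2}\sqrt{\log n}$ | $n^{3/2}$ | $n$ | $n^{5/6}$ | $\sqrt{n/k}$ |

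For $p=o(n)$, applying (B2) of Appendix B to $Y\Sigma^{-1/2}$ gives $L_\Theta=o_P(1)$. Thus at a large fixed sample size the loss rises and then falls in $p$, with probability close to one. This is the non-monotonicity left open by CCDS.

## 5. Conclusion

Just above the interpolation threshold, uniformity over rows multiplies the ridgeless error by a factor of order $p^{1/(p-n)}$. The double descent peak of the matrix estimator therefore differs in both height and shape from that of a single row. We have not optimized the exponents $1/10$ and $1/50$. A growing number of factors, and a growing gap $n-p$ in Theorem 3, are not covered.

# Appendix

Appendix A proves the theorems and corollaries. Appendix B proves Lemma 1 and states the standard facts (B1)–(B5). We take $n$ sufficiently large throughout.

## Appendix A

Let $T=\Theta\Gamma$ have rows $b_j'$. Let $\mathcal V_0\subset\mathbb R^N$ be the range of $\Gamma'$, let $\mathcal V_t=\{w\in\mathcal V_0:x_s'w=0\text{ for }s\le t\}$, and let $P_t$ project orthogonally onto $\mathcal V_t$. Since $T\Gamma'=I_p$,
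$$\ker Y=T\mathcal V_n,\qquad b_j\in\mathcal V_0,\qquad b_i'b_j=\Theta_{ij},\qquad\|\Sigma^{1/2}T\|=1. \tag{A.1}$$

**Lemma A.1.** *Let Assumption 1 hold, with $p\le2n$, $M\ge n^{1/50}$ and $0\le m=p-M\le n$. For each fixed $b\in\mathbb R^N$, with probability at least $1-e^{-c\log^2n}$, we have $\dim\mathcal V_m=M$ and*
$$\frac pM\|P_mb\|^2=\big(1+O(M^{-1/2}\log^3n)\big)\|P_0b\|^2.$$

**Proof.** Let $R_t=\|P_{t-1}x_t\|^2$. Let $\xi_t$ be the inner product of $x_t$ with the unit vector along $P_{t-1}b$, using any fixed unit vector if $P_{t-1}b=0$. Given the past, $\xi_t$ is sub-Gaussian with mean zero and variance one.

The first $p$ columns of $P_{t-1}$ have squared Frobenius norm within $K$ of $\dim\mathcal V_{t-1}$. Apply (B1) to these columns, conditionally on the past, and bound $\|f_t\|$ separately. Outside an event of probability $e^{-c\log^2n}$,
$$\big|\sqrt{R_t}-\sqrt{\dim\mathcal V_{t-1}}\big|\le\log n,\qquad|\xi_t|\le\log n\qquad(t\le m).$$
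Then every $R_t$ is positive, so $\dim\mathcal V_{t-1}=d_t:=p-t+1$ and $P_t=P_{t-1}-P_{t-1}x_tx_t'P_{t-1}/R_t$. Consequently
$$\|P_mb\|^2=\|P_0b\|^2\prod_{t\le m}\Big(1-\frac{\xi_t^2}{R_t}\Big),\qquad\log\Big(1-\frac{\xi_t^2}{R_t}\Big)=-\frac{\xi_t^2}{d_t}+O\Big(\frac{\log^3n}{d_t^{3/2}}\Big).$$
The remainders sum to $O(M^{-1/2}\log^3n)$, and $\sum_t1/d_t=\log(p/M)+O(1/M)$.

Finally, $E[e^{s(\xi_t^2-1)}\mid x_1,\dots,x_{t-1}]\le e^{Cs^2}$ for $|s|\le c$, and $\sum_td_t^{-2}\le1/M$. Chernoff's bound gives $|\sum_t(\xi_t^2-1)/d_t|\le M^{-1/2}\log n$ outside probability $2e^{-c\log^2n}$. **Q.E.D.**

**Proof of Theorem 1.** Set $M=\lceil n^{1/10}\rceil$, $m=p-M$ and $\delta=\sqrt{2M/p}$. Let $X$ have rows $x_1',\dots,x_m'$. Steps 1 and 2 show that $\mathcal V_m$ is delocalized and has no arithmetic structure. Steps 3 and 4 show that the remaining observations act on it like Gaussian vectors.

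**Step 1.** Apply Lemma A.1 to the coordinate vectors and to all $b_i/\|b_i\|\pm b_j/\|b_j\|$. By a union bound and polarization, outside probability $e^{-c\log^2n}$ the matrix $\Omega=(p/M)TP_mT'$ satisfies (i), $\dim\mathcal V_m=M$, and
$$\|w\|_\infty\le\delta\|w\|\qquad(w\in\mathcal V_m). \tag{A.2}$$

**Step 2.** Let $z,\tilde z$ be independent copies of $z_{jt}$. Since $E(z-\tilde z)^2=2$ and the tails are sub-Gaussian, there is $C_1$ such that the event $\{|z|,|\tilde z|\le C_1,\ |z-\tilde z|\ge1\}$ has probability at least $c$. Let $\beta_j\in[1,2C_1]$ have the law of $|z-\tilde z|$ given this event, independently over $j$ and of the data. Define
$$\Psi(w)=E_\beta\sum_{j\le p}\operatorname{dist}^2\big(w_j,\,2\pi\beta_j^{-1}\mathbb Z\big).$$
For $|\theta|\le1$,
$$1-\frac{|Ee^{(\theta+is)z}|^2}{(Ee^{\theta z})^2}=\frac{E\,e^{\theta(z+\tilde z)}\big(1-\cos (s(z-\tilde z))\big)}{(Ee^{\theta z})^2}\ge cE\operatorname{dist}^2(s,2\pi\beta_j^{-1}\mathbb Z).$$
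Multiplying over the independent coordinates gives, for $\theta,w\in\mathbb R^N$ with $\|\theta\|_\infty\le1$,
$$|Ee^{(\theta+iw)'x_t}|\le e^{-c\Psi(w)}Ee^{\theta'x_t}. \tag{A.3}$$
We claim that, outside a further event of probability $Ce^{-n}$,
$$\Psi(w)\ge\min(\|w\|^2/2,\sqrt n)\quad\text{for all }w\in\mathcal V_m\text{ with }\|w\|\le e^{2M}. \tag{A.4}$$

**Step 2a.** Put $R_0=\pi/(2C_1\delta)\asymp n^{9/20}$. If $w\in\mathcal V_m$ and $\|w\|\le R_0$, then $|w_j|\le\pi/\beta_j$ by (A.2). Hence $\Psi(w)\ge(1-K\delta^2)\|w\|^2\ge\|w\|^2/2$.

Call $w\in\mathbb R^N$ *critical* if $R_0\le\|w\|\le e^{2M}$, $\Psi(w)\le\sqrt n$, and
$$\Psi(sw)\ge\min(s^2\|w\|^2/2,\sqrt n)\quad\text{for all }s\in[0,1].$$
The set of critical vectors is nonrandom. If (A.4) fails, follow the offending ray outward from radius $R_0$ until $\Psi$ first equals $\sqrt n$. This produces a critical vector in $\ker X$.

**Step 2b.** For a fixed critical $w$, (B3) and (A.3) give
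$$\sup_uP(|w'x_t-u|\le1)\le C\big(\|w\|^{-1}+e^{-c\sqrt n}\big)\le C/\|w\|.$$
A ball of radius $Cn^{3/4}$ in $\mathbb R^m$ is covered by $(C'n^{1/4})^m$ unit cubes. The rows of $X$ are independent, so
$$P(\|Xw\|\le Cn^{3/4})\le(C''n^{1/4}/\|w\|)^m. \tag{A.5}$$

**Step 2c.** By (B2), $\|X\|\le C\sqrt n$ outside probability $2e^{-n}$. We intersect the events below with this bound.

Let $\Lambda_\beta=\prod_{j\le p}(2\pi\beta_j^{-1}\mathbb Z)\times\mathbb Z^K$. Each critical $w$ has $E_\beta\operatorname{dist}^2(w,\Lambda_\beta)\le\sqrt n+K$. It therefore lies within $2n^{1/4}$ of $\Lambda_\beta$ with $\beta$-probability at least $1/2$. By Fubini's theorem, at the cost of a factor two, it suffices to fix $\beta$ and exclude from $\ker X$ the critical vectors within this distance of $\Lambda_\beta$.

Consider those with $R\le\|w\|\le2R$, where $R_0\le R\le e^{2M}$. The nearby lattice points have norm at most $3R$, so by volume comparison there are at most $(C+CR/\sqrt n)^N$ of them. For each such point, fix one critical vector $w_0$ of this shell within $2n^{1/4}$ of it. If $w$ is near the same point and $Xw=0$, then $\|Xw_0\|\le Cn^{3/4}$. By (A.5), the probability for the shell is at most
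$$(C+CR/\sqrt n)^N(Cn^{1/4}/R)^m\le(Ce^{2M})^{M+K}(Cn^{-1/5})^m\le e^{-2n}.$$
There are $O(M)$ dyadic shells, which proves (A.4).

**Step 3.** Condition on an $X$ for which Steps 1 and 2 succeed. Let the columns of $V$ be an orthonormal basis of $\mathcal V_m$. Let $\eta=e^{-M}$, and let $g\sim N(0,I_M)$ be independent of the data. We show that, for $t>m$,
$$d_{TV}\big(V'x_t+\eta g,\ N(0,I_M)\big)\le C\delta M^3. \tag{A.6}$$

Let $h$ be the density of $V'x_t+\eta g$ and $\mathcal M$ its moment generating function. Fix $y$ with $\|y\|\le M$. Fourier inversion of $u\mapsto e^{y'u}h(u)$ at $u=y$ gives
$$e^{\|y\|^2}h(y)=(2\pi)^{-M}\int e^{-is'y}\mathcal M(y+is)\,ds. \tag{A.7}$$

For $\|s\|\le M$, the vector $V(y+is)$ has squared norm at most $2M^2$, and its entries are at most $2\delta M=o(1)$ in modulus. Expand the cumulant generating function of each independent block of $x_t$ to second order. The cubic remainders sum to $O(\delta M^3)$, so
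$$e^{-is'y}\mathcal M(y+is)=e^{(\|y\|^2-\|s\|^2)/2}\big(1+O(\delta M^3)\big).$$

For $\|s\|>M$, (A.3) bounds the integrand by $\mathcal M(y)\exp(-c\Psi(Vs)-\eta^2\|s\|^2/2)$, and $\mathcal M(y)\le2e^{\|y\|^2/2}$. Use (A.4) for $\|s\|\le e^{2M}$ and the Gaussian factor beyond that radius. The exponential then integrates over $\|s\|>M$ to at most
$$C^Me^{-cM^2}+(2e^{2M})^Me^{-c\sqrt n}+(Ce^M)^M\exp(-e^{2M}/4)\le e^{-M}.$$
By (A.7), $h$ equals $1+O(\delta M^3)$ times the standard normal density on $\|y\|\le M$. This ball has normal probability at least $1-e^{-M}$, and (A.6) follows.

**Step 4.** Let $B$ be the $(M-k)\times M$ matrix with rows $x_t'V$, $m<t\le n$. Then $\mathcal V_n=V\ker B$. Let $B_0$ be an independent standard Gaussian matrix of the same size. By (A.6), conditionally on $X$, we can couple $B+\eta B_0$ with a standard Gaussian matrix $B_1$ so that they are equal outside probability $C\delta M^4=O(n^{-1/20})$.

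The subspace $\ker B_1$ is uniformly distributed. We may therefore take an $M\times k$ matrix $Z$, standard Gaussian given $X$, whose columns span it. Set
$$G=\sqrt{p/M}\,TVZ,\qquad\Delta=-\sqrt{p/M}\,TVB^+BZ.$$
Then (ii) holds.

By (B2) and (B4), outside probability $O(n^{-1/2})$ the least singular values of $B_1$ and $Z$ exceed $1/n$, and $\|B_0\|,\|Z\|\le n$. On the coupling event, $B$ then has full row rank and $BZ=-\eta B_0Z$, so $\|B^+BZ\|\le2n^3\eta$. Hence $Z-B^+BZ$ has rank $k$, and its columns form a basis of $\ker B$. Now (A.1) gives (iii).

When Step 1 or Step 2 fails, instead set $\Omega=\Theta$ and $\Delta=0$, and draw $G$ independently according to (ii). **Q.E.D.**

From now on Assumption 2 also holds. We condition on $\Omega$, and all Gaussian estimates are uniform in $\Omega$. Call centered, jointly Gaussian vectors $\zeta_1,\dots,\zeta_p\in\mathbb R^k$ *admissible* if
$$E\zeta_i\zeta_j'=\rho_{ij}I_k,\qquad\rho_{jj}=1,\qquad|\rho_{ij}-\tau_i\tau_j\Theta_{ij}|\le C\epsilon.$$
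The rows of $G$ are $\Omega_{jj}^{1/2}\zeta_j'$ for an admissible family.

**Lemma A.2.** *Let $(\zeta_j)$ be admissible, with $k\to\infty$ and $k\le n^{1/50}$. Let the sets $B_j\subset\{x:\|x\|^2\le2k\}$ satisfy $k^{-4}\sum_jP(\zeta_j\in B_j)\to\infty$. Then wpa1 $\zeta_j\in B_j$ for some $j$.*

**Proof.** Join $i\ne j$ when $|\rho_{ij}|>k^{-2}$. Since $\epsilon k^2\to0$, this forces $|\Theta_{ij}|\ge ck^{-2}$, so by (1) all degrees are $O(k^4)$. A greedy coloring yields a set $S$ without edges for which $\sum_{j\in S}P(\zeta_j\in B_j)\to\infty$.

For distinct $i,j\in S$ and $\rho=\rho_{ij}$, the joint density of $(\zeta_i,\zeta_j)$ divided by the product density is
$$(1-\rho^2)^{-k/2}\exp\frac{2\rho x'y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}.$$
On $B_i\times B_j$ this is at most $e^{C/k}$. The count $\#\{j\in S:\zeta_j\in B_j\}$ thus has variance negligible relative to its squared mean, and Chebyshev's inequality applies. **Q.E.D.**

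**Proof of Theorem 2.** In Steps 1–3, $k\le n^{1/50}$. Steps 2 and 3 use only that $c\le\gamma_j\le C$.

**Step 1.** By (1) and Theorem 1,
$$E\|G'G-(\operatorname{tr}\Omega)I_k\|_F^2=k(k+1)\|\Omega\|_F^2\le Ck^2\epsilon^2p^2. \tag{A.8}$$
Hence $\|G'G/\operatorname{tr}\Theta-I_k\|=O_P(k\epsilon)=o_P(1)$. Also $\min_j\|\zeta_j\|\ge p^{-2}$ wpa1, so $\Delta$ is negligible relative to every row of $G$. Uniformly in $j$,
$$Q_{jj}=\big(1+O_P(k\epsilon)\big)\frac{\|\zeta_j\|^2}{\tau_j^2\operatorname{tr}\Theta}. \tag{A.9}$$

Since $\max_j\|\zeta_j\|^2=O_P(k+\log p)$, we have $\max_jQ_{jj}=o_P(1)$. The targets $\alpha_j^*$ and $\Theta_j$ are bounded, and Bernstein's inequality gives $\max_j|\hat\tau_j^2/\Sigma_{jj}-1|=o_P(1)$. By Lemma 1, the error of row $j$ under either loss is, uniformly in $j$,
$$(1+o_P(1))\sqrt{\operatorname{tr}\Theta}\ \gamma_j/\|\zeta_j\|. \tag{A.10}$$

**Step 2.** Fix $k$ and $x>0$. Put $u_j=\gamma_j/\{x(c_k\sum_i\gamma_i^k)^{1/k}\}$, so that $u_j^k\asymp1/p$ and $\sum_jc_ku_j^k=x^{-k}$. For sets $S$ of a fixed size $s$, (1) bounds $\lambda_{\min}(\rho_{SS})$ away from zero. Evaluating the Gaussian density near the origin gives, uniformly in $S$,
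$$P(\|\zeta_j\|\le u_j\text{ for all }j\in S)=(1+o(1))(\det\rho_{SS})^{-k/2}\prod_{j\in S}c_ku_j^k.$$

The determinant factor is bounded. Since $\sum_{i,j}\rho_{ij}^2=o(p^2)$, it equals $1+o(1)$ outside a vanishing fraction of the sets $S$. The $s$-th factorial moment of $\#\{j:\|\zeta_j\|\le u_j\}$ therefore tends to $x^{-ks}$. This count is asymptotically Poisson with mean $x^{-k}$, and (A.10) gives (ii).

**Step 3.** For $0<\lambda\le1$ let $J(\lambda)=-\log\lambda-(1-\lambda^2)/2$, which is positive for $\lambda<1$. For $u\le\sqrt k$,
$$F_k(\lambda u)\le e^{-kJ(\lambda)}F_k(u),\qquad ck^{-1/2}e^{-kJ(\lambda)}\le F_k(\lambda\sqrt k)\le e^{-kJ(\lambda)}. \tag{A.11}$$
The upper bounds follow by rescaling the Gaussian integral. The lower bound follows from $F_k(u)\ge c_ku^ke^{-u^2/2}$ and Stirling's formula.

Let $k\to\infty$ and fix $\lambda<1$. Since $F_k(\sqrt k)>1/2$, every $\gamma_j/a_n$ is at most $\sqrt k$. Thus
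$$P\big(\max_j\gamma_j/\|\zeta_j\|>a_n/\lambda\big)\le\sum_jF_k(\lambda\gamma_j/a_n)\le e^{-kJ(\lambda)}\to0.$$

For the lower bound put $u_j=\gamma_j/(\lambda a_n)$. If some $u_j>\sqrt k$, then for that index $\gamma_j/\|\zeta_j\|\ge(1-o_P(1))\lambda a_n$. Otherwise (A.11) gives $\sum_jF_k(u_j)\ge e^{kJ(\lambda)}/2$, and by Lemma A.2 wpa1 some $j$ has $\gamma_j/\|\zeta_j\|\ge\lambda a_n$. Letting $\lambda\uparrow1$ proves (iii).

**Step 4.** By (A.11), $F_k(\lambda\sqrt k)^{1/k}\asymp\lambda$, so $a_n\asymp p^{1/k}/\sqrt k$. Passing to subsequences, (ii) and (iii) imply (i) for $k\le n^{1/50}$.

For $n^{1/50}<k=o(n)$, apply Lemma A.1 with $M=k$. Wpa1 $\operatorname{tr}Q=k$ and, for all $j$,
$$Q_{jj}=\max_{0\ne v\in\ker Y}\frac{v_j^2}{\|v\|^2}\ge c\max_{0\ne v\in\ker Y}\frac{v_j^2}{v'\Sigma v}=c\|P_nb_j\|^2\ge\frac{c'k}p.$$
Since also $\min_jQ_{jj}\le k/p\to0$, Lemma 1 gives $L\asymp_P\sqrt{p/k}$. Here $p^{1/k}\to1$, so (i) follows. **Q.E.D.**

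**Proof of Corollary 1.** Here $\Theta=I_p$ and $k=1$. By (A.9), $pv_j^2=(1+O_P(\epsilon))\zeta_j^2$ uniformly in $j$. Part (i) follows from Step 2 above, with $c_1=\sqrt{2/\pi}$.

For (ii), let $u$ be the stated threshold. The normal tail expansion gives $pP(\zeta_1^2>u)\to e^{-x/2}$. Since $|\rho_{ij}|\le C\epsilon$ for $i\ne j$, the joint density of any $s$ of the $\zeta_j$, for fixed $s$, is $1+o(1)$ times the product density on $[-\log p,\log p]^s$. By factorial moments, $\#\{j:u<\zeta_j^2\le\log^2p\}$ is asymptotically Poisson with mean $e^{-x/2}$. Finally, $\max_j|\zeta_j|\le\log p$ wpa1 and $\epsilon\log^2p\to0$. **Q.E.D.**

**Proof of Corollary 2.** By (A.10), $\Pi$ is $1+o_P(1)$ times the ratio of the maximum to the median of $1/\|\zeta_j\|$. Apply Markov's inequality to the fraction of $j$ for which $\sqrt k/\|\zeta_j\|$ lies outside a given interval. This shows that the median is $\asymp_Pk^{-1/2}$, and that it is $(1+o_P(1))k^{-1/2}$ if $k\to\infty$. Steps 2–4 above with $\gamma_j=1$ now give $\Pi\asymp_Pp^{1/k}$.

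If $k\to\infty$, they give $\Pi=(1+o_P(1))/\lambda_n$, where $F_k(\lambda_n\sqrt k)=1/(2p)$. By (A.11), $J(\lambda_n)=(\log p)/k+o(1)$. The function $s\mapsto J(e^{-s})$ is convex and strictly increasing on $[0,\infty)$, so its inverse is uniformly continuous. Hence $\lambda_n\Pi_n\to1$. The last assertion follows from (2) and from the divergence of $\Pi$ for bounded $k$. **Q.E.D.**

**Proof of Theorem 3.** We append noise columns so that Theorem 1 applies, and then recover $H=(Y'Y)^{-1}$ from the resulting null space.

**Step 1.** Let $k=\lceil\log^2n\rceil$, and let $W$ be an independent $n\times(k+r)$ standard Gaussian matrix. Apply Theorem 1 to $[Y,W]$, whose precision matrix is $\operatorname{diag}(\Theta,I)$. Split $G$ into blocks $G_1,G_2$ and $G+\Delta$ into blocks $D_1,D_2$, corresponding to $Y$ and $W$. Put
$$Z=\Omega_{22}^{-1/2}G_2,\qquad\tilde G=G_1-\Omega_{12}\Omega_{22}^{-1}G_2.$$
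Given $\Omega$, these are independent and $Z$ is standard Gaussian. The columns of $\tilde G$ are iid $N(0,\tilde\Omega)$ with $\max_{i,j}|\tilde\Omega_{ij}-\Theta_{ij}|\le C\epsilon$.

Wpa1, $\|Z\|$, $\|Z^+\|$ and all row norms of $\tilde G$ are at most $\log^Cn$. Also wpa1, $\|D_2-Z\|$ and all row norms of $D_1-\tilde G$ are at most $\epsilon\log^Cn$. In particular $D_2$ has rank $k$. So $\ker[Y,W]$ contains no nonzero vector of the form $(v',0')'$, and $Y$ has rank $p$. Moreover, the matrices
$$\hat H=D_1(kD_2'D_2)^{-1}D_1',\qquad\tilde H=\tilde G(kZ'Z)^{-1}\tilde G'$$
satisfy
$$\max_{i,j}|\hat H_{ij}-\tilde H_{ij}|\le\epsilon\log^Cn. \tag{A.12}$$

**Step 2.** The matrix $\hat H$ does not depend on the choice of basis of $\ker[Y,W]$. Let the $k$ columns of $U$ be an orthonormal basis of $\ker\{(I-YY^+)W\}$, chosen as a function of that matrix. The blocks $-Y^+WU$ and $U$ give a basis of $\ker[Y,W]$, so
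$$\hat H=k^{-1}(Y^+WU)(Y^+WU)'.$$
Given $Y$, the matrices $U$ and $Y^+W$ are independent. The columns of $Y^+WU$ are therefore iid $N(0,H)$. By Bernstein's inequality, wpa1
$$|\hat H_{ij}-H_{ij}|\le C\sqrt{(\log n)/k}\,\sqrt{H_{ii}H_{jj}}\quad\text{for all }i,j. \tag{A.13}$$

**Step 3.** Let $\mu_1\le\dots\le\mu_k$ be the eigenvalues of $kZ'Z$, so that $\mu_1\xrightarrow{d}\mu^{(r)}$. In the corresponding eigenbasis, the rows of $\tilde G$ are $\tilde\Omega_{jj}^{1/2}\zeta_j'$, where $(\zeta_j)$ is admissible and independent of the eigenvalues. Define
$$s_j=\sum_l\zeta_{jl}^2/\mu_l,\qquad t_j=\sum_l\zeta_{jl}^2/\mu_l^2.$$
Then
$$\zeta_{j1}^2\le\mu_1^2t_j\le\mu_1s_j. \tag{A.14}$$

By (B5), $1/s_j$ has the law of $k\chi^2_{r+1}/\chi_k^2$. A union bound gives $\max_j1/s_j=O_P(\log p)$.

For $l\ge4$, delete $i=\lfloor l/2\rfloor$ columns of $Z$. Interlacing and (B5) give $(l-i)E\mu_l^{-1}\le E\sum_{a>i}\mu_a^{-1}\le1/(i-1)$. Hence
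$$E\mu_l^{-1}\le C/l^2\qquad(l\ge4). \tag{A.15}$$
It follows that $\sum_l1/\mu_l=O_P(1)$ and $\sum_js_j=O_P(p)$.

We have $\tilde H_{jj}=\tilde\Omega_{jj}s_j$. Applying (A.8) to $\tilde G$ shows that row $j$ of $\tilde H$ has squared norm $(1+o_P(1))\tilde\Omega_{jj}t_j\operatorname{tr}\Theta$. By (A.12) and (A.13), $H_{jj}=(1+o_P(1))s_j/\tau_j^2$ uniformly in $j$, so $\operatorname{tr}H=O_P(p)$. The same two bounds, with (A.14), then give uniformly in $j$
$$\|H_j\|=\tau_j^{-1}\sqrt{\operatorname{tr}\Theta}\,\big(\sqrt{t_j}+o_P(1)\sqrt{s_j}\big). \tag{A.16}$$

**Step 4.** Fix $0<\lambda<1$ and condition on the eigenvalues. Then
$$Ee^{\lambda\mu_1s_j/2}=\prod_l(1-\lambda\mu_1/\mu_l)^{-1/2}=O_P(1).$$
The conditional probability that $\max_j\mu_1s_j/\tau_j^2>\ell_n/\lambda^2$ is therefore at most $O_P(1)\sum_je^{-\ell_n\tau_j^2/(2\lambda)}=o_P(1)$.

Conversely, the sets $B_j=\{x:x_1^2\ge\lambda\ell_n\tau_j^2,\ \|x\|^2\le2k\}$ have normal probabilities summing to at least $p^c$, with $c=c(\lambda)>0$. Lemma A.2 applies to them.

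By (A.14), both $\max_j\mu_1^2t_j/\tau_j^2$ and $\max_j\mu_1s_j/\tau_j^2$ equal $(1+o_P(1))\ell_n$. Since $\hat\Theta=nH$ and $\Theta$ is bounded, (A.16) gives the limit law of $L_\Theta$.

**Step 5.** We have $(1+\|\hat\alpha_j\|^2)^{1/2}=\|H_j\|/H_{jj}$. By Step 3, it suffices to prove $\max_j\sqrt{t_j}/s_j\asymp_P\sqrt{\log p}$. The upper bound follows from $t_j/s_j^2\le1/(\mu_1s_j)$.

For the lower bound, fix $\delta_0>0$ and put $\Phi(u)=\sum_l\log(1+u^2/\mu_l)$. By Jensen's inequality and (A.15), the terms with $l\ge4$ have total expectation at most $Cu$. The first three sum to at most $6u/\sqrt{\mu_1}$. So there is $C_2$, not depending on $u$, such that with probability at least $1-\delta_0$,
$$C_2^{-1}\le\mu_1\le C_2,\qquad\Phi(u)\le C_2u.$$
Take $u=(\log p)/C_2$ and condition on such eigenvalues.

Let $x_2,\dots,x_k$ be independent $N(0,\mu_l/(\mu_l+u^2))$ variables. Then
$$E\sum_{l\ge2}x_l^2/\mu_l=\sum_{l\ge2}(\mu_l+u^2)^{-1}\le\Phi(u)/u^2\le C_2/u.$$
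The standard normal density is everywhere at least $e^{-\Phi(u)/2}\ge p^{-1/2}$ times their joint density. By Markov's inequality, the set
$$\Big\{x:\ 1\le ux_1^2\le2,\ \ \sum_{l\ge2}x_l^2/\mu_l\le2C_2/u,\ \ \|x\|^2\le2k\Big\}$$
has standard normal probability at least $c(up)^{-1/2}-e^{-ck}$. By Lemma A.2, wpa1 it contains some $\zeta_j$. For that index, $t_j\ge1/(C_2^2u)$ and $s_j\le4C_2/u$, so $\sqrt{t_j}/s_j\ge\sqrt u/(4C_2^2)$. As $\delta_0$ is arbitrary, the lower bound follows. **Q.E.D.**

## Appendix B

**Proof of Lemma 1.** The equation $Y_{-j}\alpha=Y_j$ says that the vector $v$ with $v_j=1$ and $v_{-j}=-\alpha$ lies in $\ker Y$. If $Q_{jj}>0$, the shortest such vector is column $j$ of $Q$ divided by $Q_{jj}$. Its squared norm is $1/Q_{jj}$, which proves (i). Part (ii) is the partitioned inverse formula for $Y'Y/n$. **Q.E.D.**

**Tail Inequalities and Gaussian Facts**

Constants in (B1) and (B2) depend only on the sub-Gaussian constant.

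**(B1)** If $z$ has independent, centered, unit-variance sub-Gaussian coordinates and $B$ is a fixed matrix, then $P(|\|Bz\|-\|B\|_F|>u)\le2e^{-cu^2/\|B\|^2}$ (Rudelson and Vershynin, 2013, Theorem 2.1).

**(B2)** If an $m\times N$ matrix has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-cu^2}$ its singular values lie within $C\sqrt N+u$ of $\sqrt m$ (Vershynin, 2012, Theorem 5.39).

**(B3)** Every real random variable $\xi$ satisfies $\sup_uP(|\xi-u|\le1)\le C\int_{-1}^1|Ee^{is\xi}|\,ds$ (Esseen, 1966).

**(B4)** A standard Gaussian matrix with smaller dimension $d$ has least singular value at most $u$ with probability at most $Cu\sqrt d$. The square case is in Edelman (1988), and the rectangular case follows by passing to a square submatrix.

**(B5)** Let $Z$ be a $q\times d$ standard Gaussian matrix with $q\ge d$, and fix $a\ne0$. Then $\|a\|^2/\{a'(Z'Z)^{-1}a\}\sim\chi^2_{q-d+1}$. If $q\ge d+2$, then $E\operatorname{tr}(Z'Z)^{-1}=d/(q-d-1)$ (Muirhead, 1982, Section 3.2).
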